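\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\PV}{\mathrm{PV}}
\newcommand{\FD}{\mathrm{FD}}

\title{Inference in pseudo-observation-based regression without rate conditions and with many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald-type tests in pseudo-observation regression are known to be valid for a fixed number of parameters if the underlying sample average has bounded summands and converges faster than $n^{-1/4}$, and if the estimating functional has a Lipschitz continuous second derivative. We remove all three conditions. Consistency without any rate, second moments, and continuity of the second derivative at one point suffice. Without this continuity, the type-I error can be arbitrarily close to one. Under the same assumptions, we prove the validity of the bootstrap that resamples the original observations, and we give a consistent covariance estimator that involves no derivatives of the functional. For generalized linear models with bounded influence functions, we extend the test to $q$ parameters with $q^2\log q=o(n)$. There, the uncorrected Huber-White test turns out to be asymptotically exact whenever the rank of the hypothesis tends to infinity.
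\end{abstract}

\section{Introduction}
Regression on jackknife pseudo-observations \citep{andersen2003} relates a censored outcome, such as survival beyond a given time or the number of hospital admissions, to covariates. Each subject is assigned a leave-one-out value of an estimator of the marginal mean, and these values take the place of the responses in an estimating equation.

\citet{graw2009} analyzed the method by von Mises expansions. \citet{jacobsen2016} found that the second-order term contributes to the limiting variance, and \citet{overgaard2017} developed a general theory for smooth functionals of a sample average in a Banach space. The closest predecessor of the present work is \citet{mack2025}. They proved that the Huber-White covariance estimator is in general inconsistent, that a plug-in estimator is consistent, and that the resulting Wald-type test is asymptotically exact (their Theorems 4--6). They also showed that resampling the pseudo-observations reproduces the wrong covariance. They left open the validity of resampling the original observations, an approach suggested by \citet{overgaard2018} and \citet{parner2023}. A bootstrap of this type is used by \citet{jesse2024}, and \citet{dobler2026} propose bootstrap tests for a two-sample variant of the method.

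The results of \citet{mack2025} require bounded summands, the rate $o_p(n^{-1/4})$, and a Lipschitz continuous second Fr\'echet derivative. \citet{overgaard2017} admit unbounded summands in exchange for a faster rate, and even then need essentially four moments; see \citet{overgaard2019} for the consequences for recurrent events. The source of the rate condition is a Taylor remainder that is bounded by the squared norm of the estimation error.

We show that these conditions are not needed. Our main tool is an expansion of the whole vector of pseudo-observations whose remainder vanishes in Euclidean norm. To prove it, we insert the observations one at a time and obtain a martingale. This device is taken from \citet{jourdain2021}, who use it for central limit theorems for functionals whose derivative is H\"older continuous with exponent above $1/2$. Applied to an influence function, their argument would call for such a H\"older condition on the second derivative. We avoid it by first enlarging the jackknife step from $1/n$ to order $n^{-1/2}$. The expansion also holds for bootstrap samples. Since it does not involve the covariates, it can moreover be used when their number grows, a regime studied for independent responses by \citet{portnoy1988} and \citet{he2000}.

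Section \ref{sec:model} sets up the model and compares our assumptions with the earlier ones. The main results on covariance estimation and testing are stated in Section \ref{sec:tests}, and those on the bootstrap in Section \ref{sec:boot}. Section \ref{sec:ex} treats censored cumulative outcomes and examines the sharpness of the assumptions, and Section \ref{sec:disc} discusses the findings. The expansion is proved in Appendix \ref{app:A}, and all other results in Appendix \ref{app:B}.

\section{Model, notation, and previous results}\label{sec:model}
Let $(V_k,X_k,Z_k)$, $k\le n$, be i.i.d.\ copies of $(V,X,Z)$, of which only $O_k=(X_k,Z_k)$ is observed. The model is $E(V|Z)=\mu(\beta_0,Z)$, with $\beta_0$ in an open set $\Theta\subset\R^q$. We test
\[H_0:C\beta_0=b\quad\text{vs.}\quad H_1:C\beta_0\neq b,\]
where $r=\operatorname{rank}(C)\ge1$ and $b$ lies in the column space of $C$. We write $\|\cdot\|$ for Euclidean and operator norms, $v^{\otimes2}=vv^\top$, and $\partial$ for the derivative in $\beta$.

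The mean $E(V)$ is estimated by $\phi(F_n)$, where $F_n=n^{-1}\sum_k\delta_{X_k}$ and $x\mapsto\delta_x$ takes values in a normed space $(D,\|\cdot\|_D)$. Let $F_n^{(k)}$ be the average without $X_k$. The jackknife pseudo-observations and their infinitesimal versions \citep{parner2023} are
\[\hat\theta_{n,k}=n\phi(F_n)-(n-1)\phi(F_n^{(k)}),\qquad
\hat\theta^{\mathrm{IJ}}_{n,k}=\phi(F_n)+\phi'_{F_n}(\delta_{X_k}-F_n).\]
For a given $\R^q$-valued function $A$, the estimator $\hat\beta_n$ is a root of
\[U_n(\beta)=\frac1n\sum_{k=1}^nA(\beta,Z_k)\big(\hat\theta_{n,k}-\mu(\beta,Z_k)\big).\]
All results below remain true, with the same proofs, if $\hat\theta^{\mathrm{IJ}}_{n,k}$ is used in $U_n$.

\citet{mack2025} assume that $D$ is a Banach space, that $\phi$ is twice Fr\'echet differentiable near some $F\in D$, and that
\begin{equation}\label{old}
\|F_n-F\|_D=o_p(n^{-1/4}),\qquad\sup_x\|\delta_x\|_D<\infty,\qquad\phi''\text{ is Lipschitz near }F.
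\end{equation}
In \citet{overgaard2017}, the first two conditions take the form $\|F_n-F\|_D=o_p(n^{-1/4-\epsilon/2})$ and $y^{1/\epsilon}P(\|\delta_X\|_D>y)\to0$ as $y\to\infty$, for some $\epsilon\in(0,1/4]$; cf.\ \citet[Example 8]{overgaard2019}.

To state our conditions, put $\xi_x=\delta_x-F$, and let $L$ be the linear span of the $\xi_x$. Let $\G_\eta$ be the set of convex combinations $G$ of $F$ and finitely many $\delta_x$ that satisfy $\|G-F\|_D\le\eta$.

\begin{assumption}\label{as:fun}
There are $F\in D$, $\eta_0>0$ and a function $w\ge1$ with $E(w(X)^2)<\infty$ such that:
\begin{enumerate}
\item[(a)] $\|F_n-F\|_D\pto0$, and $\|\xi_x\|_D\le w(x)$ for all $x$.
\item[(b)] For every $G\in\G_{\eta_0}$ there are a linear form $\phi'_G$ on $L$ with $E\phi'_G(\xi_X)=0$ and a symmetric bilinear form $\phi''_G$ on $L$. Along each segment $G_s=G+sv$, $0\le s\le1$, in $\G_{\eta_0}$, they satisfy
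\[\frac{d}{ds}\phi(G_s)=\phi'_{G_s}(v),\qquad\frac d{ds}\phi'_{G_s}(u)=\phi''_{G_s}(u,v),\quad u\in L.\]
\item[(c)] The influence functions $\dot\phi(x)=\phi'_F(\xi_x)$ and $\ddot\phi(x,y)=\phi''_F(\xi_x,\xi_y)$ satisfy $|\dot\phi(x)|\le w(x)$ and $|\ddot\phi(x,y)|\le w(x)w(y)$, and
\[\omega(\eta):=\sup_{G\in\G_\eta}\sup_{x,y}\frac{|\phi''_G(\xi_x,\xi_y)-\ddot\phi(x,y)|}{w(x)w(y)}\to0\quad\text{as }\eta\downarrow0.\]
\end{enumerate}
\end{assumption}
We take $\|G-F\|_D$, $\phi(G)$ and the derivatives to be jointly measurable in the atoms and weights of $G$ and in $x,y$. Statistics may be defined arbitrarily on events whose probability tends to zero.

\begin{remark}
Assumption \ref{as:fun} holds whenever $\phi$ is twice Fr\'echet differentiable near $F$ and
\begin{equation}\label{new}
\|F_n-F\|_D=o_p(1),\qquad E\|\delta_X\|_D^2<\infty,\qquad\phi''\text{ is continuous at }F.
\end{equation}
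Indeed, let $w$ be a large multiple of $1+\|\delta_x\|_D$. The centering in (b) follows because $\phi'_G(F_n-F)$ is an average of integrable i.i.d.\ variables and tends to zero. If $D$ is a separable Banach space and $F=E\delta_X$, the first condition in \eqref{new} is automatic. Under \eqref{old}, $w$ can be taken constant and $\omega(\eta)=O(\eta)$. Assumption \ref{as:fun} itself does not require Fr\'echet differentiability, which will allow us to use the supremum norm in Section \ref{sec:ex}.
\end{remark}

As in the earlier work, the estimating equation has to be asymptotically unbiased.
\begin{assumption}\label{as:cen}
The variable $Y=\phi(F)+\dot\phi(X)$ satisfies $E(Y|Z)=E(V|Z)$.
\end{assumption}
Finally, let $a=A(\beta_0,Z)$, $g=a\,(Y-\mu(\beta_0,Z))$ and $h(x)=E(a\,\ddot\phi(X,x))$, and put
\[M=-E\big(a\,\partial\mu(\beta_0,Z)\big),\qquad\tilde\Sigma=\operatorname{Cov}(g),\qquad\Sigma=\operatorname{Cov}(g+h(X)).\]
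The values of $Y,a,g,w(X)$ for the $k$th observation are denoted by $Y_k,a_k,g_k,w_k$.

\section{Covariance estimation and hypothesis tests}\label{sec:tests}
All subsequent results rest on the following expansion.
\begin{theorem}\label{th:exp}
Under Assumption \ref{as:fun},
\[\hat\theta_{n,k}=Y_k+\frac1n\sum_{j=1}^n\ddot\phi(X_k,X_j)+R_{n,k},\qquad\text{where}\quad\sum_{k=1}^nR_{n,k}^2\pto0.\]
The same holds for $\hat\theta^{\mathrm{IJ}}_{n,k}$. Both statements remain true if $X_1,\dots,X_n$ are replaced throughout by $n$ draws with replacement from the sample.
\end{theorem}

\subsection{A fixed number of parameters}
Put $\hat a_k=A(\hat\beta_n,Z_k)$, $\hat\mu_k=\mu(\hat\beta_n,Z_k)$ and $\hat M_n=-n^{-1}\sum_k\hat a_k\,\partial\mu(\hat\beta_n,Z_k)$. For $l\le q$, let $v_l=n^{-1}\sum_j\hat a_{jl}(\delta_{X_j}-F_n)$ and $\hat h_l(x)=\phi''_{F_n}(v_l,\delta_x-F_n)$. The Huber-White estimator and the plug-in estimator of \citet{overgaard2017} are
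\[\hat\Sigma_n^{\HW}=\frac1n\sum_k\big\{\hat a_k(\hat\theta_{n,k}-\hat\mu_k)\big\}^{\otimes2},\qquad
\hat\Sigma_n^{\PV}=\frac1n\sum_k\big\{\hat a_k(\hat\theta^{\mathrm{IJ}}_{n,k}-\hat\mu_k)+\hat h(X_k)\big\}^{\otimes2}.\]
As \citet{mack2025} point out, the use of $\hat\Sigma_n^{\PV}$ is hampered by the need to derive $\phi''$ for each estimand. This can be avoided by the familiar device of perturbing case weights. For a functional $f$ and $0<t\le1$, define the pseudo-observation with step $t$, and its limit, by
\[\Psi^f_t(G,x)=\frac{f((1-t)G+t\delta_x)-(1-t)f(G)}t,\qquad\Psi_0^f(G,x)=f(G)+f'_G(\delta_x-G).\]
Thus $\hat\theta_{n,k}=\Psi^\phi_{1/n}(F_n^{(k)},X_k)$ and $\hat\theta_{n,k}^{\mathrm{IJ}}=\Psi_0^\phi(F_n,X_k)$. We propose the finite-difference estimator
\begin{align*}
\hat\Sigma_n^{\FD}&=\frac1n\sum_k\big\{\hat a_k(\hat\theta_{n,k}-\hat\mu_k)+\check h(X_k)\big\}^{\otimes2},\\
\check h_l(x)&=n\big\{\Psi^\phi_{1/n}(F_n+v_l/n,x)-\Psi^\phi_{1/n}(F_n,x)\big\}.
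\end{align*}
It requires $(q+1)(n+1)$ evaluations of the marginal estimator with case weights. For $\bullet\in\{\HW,\PV,\FD\}$, the Wald-type statistic is
\[T_n^\bullet=n(C\hat\beta_n-b)^\top\big(C\hat M_n^{-1}\hat\Sigma_n^\bullet(\hat M_n^{-1})^\top C^\top\big)^+(C\hat\beta_n-b),\]
where $^+$ denotes the Moore-Penrose inverse.

\begin{assumption}\label{as:reg}
The functions $A$ and $\mu$ are continuously differentiable in $\beta$, and $M$ and $\Sigma$ are invertible. Uniformly over $\beta$ in a neighborhood of $\beta_0$,
\begin{enumerate}
\item $w(X)A(\beta,Z)$ and $(A\mu)(\beta,Z)$ are bounded in norm by a square integrable variable,
\item $w(X)\partial A(\beta,Z)$, $(\mu\,\partial A)(\beta,Z)$ and $(A\,\partial\mu)(\beta,Z)$ are bounded in norm by an integrable variable.
\end{enumerate}
\end{assumption}
For constant $w$, these are the conditions of Theorem 6 in \citet{mack2025}, together with the invertibility of $\Sigma$, which their proof also uses. That theorem is therefore a special case of the next one.

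\begin{theorem}\label{th:wald}
Under Assumptions \ref{as:fun}, \ref{as:cen} and \ref{as:reg}, there is a consistent sequence $\hat\beta_n$ that solves $U_n(\hat\beta_n)=0$ with probability tending to one. For every such sequence:
\begin{enumerate}
\item[(a)] $\sqrt n(\hat\beta_n-\beta_0)\dto N_q(0,M^{-1}\Sigma(M^{-1})^\top)$;
\item[(b)] $\hat M_n\pto M$, $\hat\Sigma_n^{\HW}\pto\tilde\Sigma$, $\hat\Sigma_n^{\PV}\pto\Sigma$ and $\hat\Sigma_n^{\FD}\pto\Sigma$;
\item[(c)] $T_n^{\PV}$ and $T_n^{\FD}$ converge in distribution to $\chi^2_r$ under $H_0$, and in probability to $\infty$ under $H_1$.
\end{enumerate}
\end{theorem}

\subsection{A growing number of parameters}
We now keep $\phi$ and the distribution of $X$ fixed, while $Z\in\R^q$, $\beta_0\in\Theta=\R^q$, $C$, $b$, $q$ and $r$ may depend on $n$.
\begin{assumption}\label{as:hd}
Assumption \ref{as:fun} holds with constant $w$, Assumption \ref{as:cen} holds for each $n$, and:
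\begin{enumerate}
\item $\mu(\beta,z)=\mu(\beta^\top z)$ and $A(\beta,z)=\lambda(\beta^\top z)z$ for fixed twice continuously differentiable $\mu,\lambda:\R\to\R$. The function $\lambda$ and the first two derivatives of $\lambda$, $\mu$ and $\lambda\mu$ are bounded.
\item For a constant $K$, we have $\|Z\|^2\le Kq$ and $E(u^\top Z)^4\le K$ for all unit vectors $u$, and the norms of $M^{-1}$, $\Sigma^{-1}$ and $\tilde\Sigma^{-1}$ are at most $K$.
\item $q^2\log q=o(n)$.
\end{enumerate}
\end{assumption}
The first condition covers the identity, logit and cloglog links with $\lambda=1$ or $\lambda=\mu'$. Put $\hat\omega_n=\omega(\|F_n-F\|_D)$.

\begin{theorem}\label{th:hd}
Under Assumption \ref{as:hd}, roots with $\|\hat\beta_n-\beta_0\|\pto0$ exist with probability tending to one. For any such sequence, suppose that either
\begin{enumerate}
\item[(a)] $T_n=T_n^{\PV}$ and $r\hat\omega_n^2\pto0$, or
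\item[(b)] $T_n=T_n^{\HW}$ and $r\to\infty$.
\end{enumerate}
Then, under $H_0$,
\[\sup_t|P(T_n\le t)-P(\chi_r^2\le t)|\to0.\]
If the distance $\Delta_n$ of $\beta_0$ from $\{\beta:C\beta=b\}$ satisfies $n\Delta_n^2/\sqrt r\to\infty$, the power of the level-$\alpha$ test tends to one.
\end{theorem}
The condition in (a) always holds for bounded $r$. Under \eqref{old} it holds for all $r\le q$, because $\hat\omega_n^2=o_p(n^{-1/2})$. Part (b) needs no rate for $F_n$ or $\omega$, and $r$ may diverge arbitrarily slowly.

\section{Bootstrap approaches}\label{sec:boot}
Draw indices $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. The \emph{full} bootstrap recomputes everything, including the pseudo-observations, from $O_{I_1},\dots,O_{I_n}$; its estimators carry a star. The \emph{naive} bootstrap uses the pairs $(\hat\theta_{n,I_k},Z_{I_k})$; its estimators carry a $B$. The statistic $T_n^{\bullet*}$ is obtained from $T_n^\bullet$ by using $C(\hat\beta_n^*-\hat\beta_n)$, $\hat M_n^*$ and $\hat\Sigma_n^{\bullet*}$ in place of $C\hat\beta_n-b$, $\hat M_n$ and $\hat\Sigma_n^\bullet$. We define $T_n^{\HW,B}$ in the same way.

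\begin{theorem}\label{th:boot}
Under the assumptions of Theorem \ref{th:wald}, consistent roots $\hat\beta_n^*$ and $\hat\beta_n^B$ exist with probability tending to one. For such roots the following hold, where statements about Huber-White statistics presuppose that $\tilde\Sigma$ is invertible.
\begin{enumerate}
\item[(a)] Given the data, $\sqrt n(\hat\beta_n^*-\hat\beta_n)\dto N_q(0,M^{-1}\Sigma(M^{-1})^\top)$ in probability.
\item[(b)] For each $\bullet\in\{\HW,\PV,\FD\}$, the probability that $T_n^\bullet$ exceeds the conditional $(1-\alpha)$-quantile of $T_n^{\bullet*}$ tends to $\alpha$ under $H_0$ and to one under $H_1$.
\item[(c)] Given the data, $\sqrt n(\hat\beta_n^B-\hat\beta_n)\dto N_q(0,M^{-1}\tilde\Sigma(M^{-1})^\top)$ and $T_n^{\HW,B}\dto\chi_r^2$ in probability.
\end{enumerate}
\end{theorem}
Parts (a) and (b) settle the validity of both resampling schemes that \citet{mack2025} name for future work, one for each kind of pseudo-observation. In particular, the full bootstrap calibrates even the uncorrected statistic correctly. Part (c) carries the conclusions of their Theorems 7 and 8 over to Assumption \ref{as:fun}, without a moment condition of order $2+\delta$.

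\section{Examples and sharpness}\label{sec:ex}
\subsection{Censored cumulative outcomes}
Let $T>0$ be a terminal event time. Let $N$ be a nondecreasing right-continuous process with $N(0)=0$ and $N(t)=N(t\wedge T)$, and put $V=N(\tau)$ for a fixed $\tau$. The censoring time $T^c>0$ is independent of $(N,T,Z)$. Set
\begin{gather*}
\delta_X(t)=\big(N(t\wedge T^c),\ \mathbf 1\{T\le t\wedge T^c\},\ \mathbf 1\{T\wedge T^c>t\}\big),\quad0\le t\le\tau,\\
\phi(G)=\int_{(0,\tau]}\ \prod_{0<s<t}\Big(1-\frac{dG_2(s)}{G_3(s-)}\Big)\frac{dG_1(t)}{G_3(t-)},
\end{gather*}
where $\prod$ is the product integral. For recurrent events, $\phi(F_n)$ is the estimator studied by \citet{ghosh2000}; see \citet{mccaw2026} for recent pseudo-value regression of mean cumulative counts. Other choices of $N$ give the Kaplan-Meier estimator of $P(T\le\tau)$, the Aalen-Johansen estimator of a cumulative incidence, the restricted mean survival time, and mean accumulated costs.

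\begin{proposition}\label{pr:rec}
Let $P(T\wedge T^c\ge\tau)>0$ and $E(V^2)<\infty$. Then Assumptions \ref{as:fun} and \ref{as:cen} hold for the supremum norm, with $w(X)$ proportional to $1+N(\tau\wedge T^c)$ and $\omega(\eta)=O(\eta)$.
\end{proposition}
Condition \eqref{old} forces $\dot\phi$ to be bounded, so it already excludes Poisson counts. The conditions in \citet{overgaard2019} require tails of order at most $o(y^{-4})$. The second moment in Proposition \ref{pr:rec} cannot be lowered, since $\Sigma=\operatorname{Var}(V)$ in the uncensored model with $A=1$ and $\mu=\beta$.

\subsection{Slow convergence and discontinuous derivatives}
The rate in \eqref{old} cannot always be restored by a change of norm, even for bounded influence functions. Let $X$ take values $j\in\mathbb N$ with probabilities $p_j\propto1/(j\log^2(j+1))$, and let $\delta_x$ be the unit vectors of $\ell^1$. Consider $\phi(G)=\frac12\sum_{x,y}k_{xy}G_xG_y$, where $(k_{xy})$ is the adjacency matrix of the Rado graph. This matrix is symmetric, and every finite pattern of zeros and ones begins some row. Clearly \eqref{new} holds. However, the oscillation of $x\mapsto n^{-1}\sum_j\ddot\phi(x,X_j)$ equals $\|F_n-F\|_{\ell^1}\ge\sum_{j>n}p_j\asymp1/\log n$. If \eqref{old} held in any norm, this oscillation would be $o_p(n^{-1/4})$.

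In contrast to the rate, the continuity of $\phi''$ is indispensable for the plug-in test.
\begin{proposition}\label{pr:sharp}
For all $\alpha,\epsilon\in(0,1)$, there is a model with $D=\R$ and $q=1$ that has the following properties. The function $\phi$ has a bounded second derivative on $\R$. Assumptions \ref{as:fun}, \ref{as:cen} and \ref{as:reg} hold, except for $\omega(\eta)\to0$. Under $H_0$, the rejection probability of the nominal level-$\alpha$ test based on $T_n^{\PV}$ has limit inferior at least $1-\epsilon$.
\end{proposition}

\section{Discussion and recommendation}\label{sec:disc}
For a fixed number of parameters, the functional analysis needed for a new estimand reduces to a law of large numbers and the continuity of a second-order influence function. If that function is hard to derive, $\hat\Sigma_n^{\FD}$ or the full bootstrap can be used instead. In the setting of Theorem \ref{th:hd}, the covariance correction does not affect the asymptotic level for hypotheses of diverging rank, such as the absence of an effect of a factor with many levels.

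These recommendations are asymptotic, and we have not compared the procedures in finite samples. The results on $\hat\Sigma_n^{\FD}$ and on the bootstrap are for fixed $q$, and the latter concern distributions rather than moments. We do not claim that the growth condition $q^2\log q=o(n)$ is optimal.

\begin{thebibliography}{99}\small
\bibitem[Andersen et al.(2003)]{andersen2003} P. K. Andersen, J. P. Klein, and S. Rosth{\o}j. Generalised linear models for correlated pseudo-observations, with applications to multi-state models. \emph{Biometrika}, 90:15--27, 2003.
\bibitem[Bickel and Freedman(1981)]{bickel1981} P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.}, 9:1196--1217, 1981.
\bibitem[Dobler et al.(2026)]{dobler2026} D. Dobler, A. Schenk, and M. Schmid. Estimating conditional Mann-Whitney effects using pseudo-observation-based regression. arXiv:2601.15880, 2026.
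\bibitem[Ghosh and Lin(2000)]{ghosh2000} D. Ghosh and D. Y. Lin. Nonparametric analysis of recurrent events and death. \emph{Biometrics}, 56:554--562, 2000.
\bibitem[Gill and Johansen(1990)]{gill1990} R. D. Gill and S. Johansen. A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.}, 18:1501--1555, 1990.
\bibitem[Graw et al.(2009)]{graw2009} F. Graw, T. A. Gerds, and M. Schumacher. On pseudo-values for regression analysis in competing risks models. \emph{Lifetime Data Anal.}, 15:241--255, 2009.
\bibitem[Hall(1984)]{hall1984} P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14:1--16, 1984.
\bibitem[He and Shao(2000)]{he2000} X. He and Q.-M. Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73:120--135, 2000.
\bibitem[Jacobsen and Martinussen(2016)]{jacobsen2016} M. Jacobsen and T. Martinussen. A note on the large sample properties of estimators based on generalized linear models for correlated pseudo-observations. \emph{Scand. J. Stat.}, 43:845--862, 2016.
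\bibitem[Jesse et al.(2024)]{jesse2024} D. Jesse, C. Huber, and T. Friede. Comparing restricted mean survival times in small sample clinical trials using pseudo-observations. arXiv:2408.15607, 2024.
\bibitem[Jourdain and Tse(2021)]{jourdain2021} B. Jourdain and A. Tse. Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. \emph{Electron. J. Probab.}, 26, 2021. arXiv:2002.01458.
\bibitem[Mack et al.(2025)]{mack2025} S. Mack, M. Overgaard, and D. Dobler. Inference in pseudo-observation-based regression using (biased) covariance estimation and naive bootstrapping. arXiv preprint, October 2025.
\bibitem[McCaw et al.(2026)]{mccaw2026} Z. R. McCaw, A. Ocampo, E. Giudice, F. Song, and J. Gronsbell. Pseudo-value based mean cumulative count regression. arXiv:2606.24024, 2026.
\bibitem[Overgaard(2019)]{overgaard2019} M. Overgaard. Counting processes in $p$-variation with applications to recurrent events. arXiv:1903.04296, 2019.
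\bibitem[Overgaard et al.(2017)]{overgaard2017} M. Overgaard, E. T. Parner, and J. Pedersen. Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. \emph{Ann. Statist.}, 45:1988--2015, 2017.
\bibitem[Overgaard et al.(2018)]{overgaard2018} M. Overgaard, E. T. Parner, and J. Pedersen. Estimating the variance in a pseudo-observation scheme with competing risks. \emph{Scand. J. Stat.}, 45:923--940, 2018.
\bibitem[Parner et al.(2023)]{parner2023} E. T. Parner, P. K. Andersen, and M. Overgaard. Regression models for censored time-to-event data using infinitesimal jack-knife pseudo-observations, with applications to left-truncation. \emph{Lifetime Data Anal.}, 29:654--671, 2023.
\bibitem[Portnoy(1988)]{portnoy1988} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16:356--366, 1988.
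\bibitem[Tropp(2012)]{tropp2012} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\end{thebibliography}

\appendix
\section{A martingale expansion of pseudo-observations}\label{app:A}
We treat two sampling schemes at once. In \emph{case I}, $O_1,\dots,O_n$ is the original sample, $F_\circ=F$ and $E_\circ=E$. In \emph{case II}, the symbols $O_k$, $F_n$, $\hat\theta_{n,k}$ and so on refer to the bootstrap sample. There, $F_\circ$ is the average of the $\delta_x$ over the original sample, and $E_\circ$ is the conditional expectation given that sample. Stochastic order symbols are always unconditional.

In both cases the $O_k$ are i.i.d.\ under $E_\circ$, and each has the unconditional law of $O=(X,Z)$. For integrable $f$,
\begin{equation}\label{lln}
\frac1n\sum_kf(O_k)\pto Ef(O),\qquad E\max_k|f(O_k)|=o(n),\qquad\frac1{n^2}\sum_kf(O_k)^2\pto0.
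\end{equation}
The first statement follows from truncation and Chebyshev's inequality. The second follows from $\max_k|f(O_k)|\le c+\sum_k|f(O_k)|\mathbf 1\{|f(O_k)|>c\}$, and the third from the first two.

\begin{lemma}\label{le:deg}
Let $\kappa$ be a vector-valued kernel with $E\kappa(O,o)=E\kappa(o,O)=0$ for all $o$. Let $O'$ be an independent copy of $O$, and suppose that $c^2=E\|\kappa(O,O')\|^2+(E\|\kappa(O,O)\|)^2<\infty$. Then, in both cases,
\[\Big\|\frac1n\sum_{j,k}\kappa(O_j,O_k)\Big\|^2+\sum_k\Big\|\frac1n\sum_j\kappa(O_j,O_k)\Big\|^2=O_p(c^2).\]
The kernel and the law of $O$ may depend on $n$.
\end{lemma}
\begin{proof}
Let $\kappa_{jk}$ be the kernel evaluated at the original observations, and let $m_k$ be the multiplicity of the $k$th original observation. The $m_k$ are independent of the data, and their fourth moments are bounded uniformly in $n$. By degeneracy,
\[E\Big\|\sum_{j\ne k}m_jm_k\kappa_{jk}\Big\|^2\le2c^2\sum_{j\ne k}E(m_j^2m_k^2),\qquad
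E\sum_km_k\Big\|\sum_{j:j\ne k}m_j\kappa_{jk}\Big\|^2\le c^2\sum_{j\ne k}E(m_km_j^2).\]
Both bounds are $O(n^2c^2)$. In either expression of the lemma, the diagonal part is at most $(n^{-1}\sum_km_k^2\|\kappa_{kk}\|)^2=O_p(c^2)$.
\end{proof}

\begin{lemma}\label{le:max}
Under Assumption \ref{as:fun}, $\max_{j\le n}\|\sum_{i\le j}\xi_{X_i}\|_D=o_p(n)$ in both cases.
\end{lemma}
\begin{proof}
Let $c_\ell$ be the expectation of $\|F_\ell-F\|_D$ for an i.i.d.\ sample of size $\ell$. These norms are bounded in $L^2$ and tend to zero in probability, so $c_\ell\to0$. Split the sum into consecutive blocks of length $\ell$. In case II, the indices drawn in a given block are distinct with probability at least $1-\ell^2/n$, and given distinct indices the block is an i.i.d.\ sample. Hence, in both cases,
\[\frac1nE\max_{j\le n}\Big\|\sum_{i\le j}\xi_{X_i}\Big\|_D\le c_\ell+\frac{\ell^2}nEw(X)+\frac\ell nE\max_kw_k.\]
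Let $n\to\infty$, using \eqref{lln}, and then let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
\emph{Step 1: Removing the quadratic part.} Decrease $\eta_0$ so that $\omega(\eta_0)\le1$. Define a seminorm on $L$ by
\[|u|_w=\inf\Big\{\sum_i|c_i|w(x_i):u=\sum_ic_i\xi_{x_i}\Big\}.\]
Then $\|u\|_D\le|u|_w$ and $|\phi''_F(u,v)|\le|u|_w|v|_w$. The functional
\[\rho(G)=\phi(G)-\phi(F)-\phi'_F(G-F)-\tfrac12\phi''_F(G-F,G-F)\]
satisfies $\rho(F)=0$, $\rho'_F=0$ and
\begin{equation}\label{rho}
|\rho''_G(u,v)|\le\omega(\eta)|u|_w|v|_w,\qquad G\in\G_\eta,\ \eta\le\eta_0.
\end{equation}
For small $s>0$, the variables $\{\phi'_{F+s\xi_y}(\xi_X)-\phi'_F(\xi_X)\}/s$ are centered and bounded by $2w(X)w(y)$. Dominated convergence gives $E\ddot\phi(X,y)=0$ for all $y$. In case I it follows that
\begin{equation}\label{center}
E_\circ\rho'_G(\delta_{X_1}-F_\circ)=0\qquad\text{for every fixed }G\in\G_{\eta_0}.
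\end{equation}
In case II, \eqref{center} holds by linearity alone.

Put $\pi_k=n^{-1}\sum_j\ddot\phi(X_k,X_j)$, and let $\bar\pi$ and $\bar w$ be the averages of the $\pi_k$ and $w_k$. By Lemma \ref{le:deg},
\begin{equation}\label{pi}
\sum_k\pi_k^2=O_p(1),\qquad\bar\pi=O_p(1/n).
\end{equation}
A direct calculation for the quadratic part of $\phi$ gives
\begin{equation}\label{ij}
\hat\theta_{n,k}^{\mathrm{IJ}}=Y_k+\pi_k-\tfrac12\bar\pi+\Psi_0^\rho(F_n,X_k).
\end{equation}

\emph{Step 2: Localization.} For $1\le k\le n$ and $0\le j\le n$, consider the convex combinations
\[G_{k,j}=F_\circ+\frac1{n-1}\sum_{i\le j,\,i\ne k}(\delta_{X_i}-F_\circ).\]
They lead from $G_{k,0}=F_\circ$ to $G_{k,n}=F_n^{(k)}$. By Lemma \ref{le:max} and \eqref{lln}, $\max_{k,j}\|G_{k,j}-F\|_D\pto0$. Choose constants $\eta_n\to0$ with $\eta_n\ge n^{-1/2}$ such that the event $\Omega_n=\{G_{k,j}\in\G_{\eta_n}\text{ for all }k,j\}$ has probability tending to one. On $\Omega_n$ we also have $F_n\in\G_{\eta_n}$, since $F_n$ is the average of the $F_n^{(k)}$. Put $\omega_n=\omega(2\eta_n)\to0$.

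For $f\in\{\phi,\rho\}$, Taylor's formula at $F_n$ and the identity $F_n^{(k)}-F_n=-(\delta_{X_k}-F_n)/(n-1)$ give, on $\Omega_n$,
\begin{equation}\label{jack}
\sum_k\big\{\Psi^f_{1/n}(F_n^{(k)},X_k)-\Psi_0^f(F_n,X_k)\big\}^2\le\sum_k\frac{(w_k+\bar w)^4}{(n-1)^2}=o_p(1).
\end{equation}
The last step is \eqref{lln} applied to $w^2$. In view of \eqref{pi}--\eqref{jack}, it remains to prove
\begin{equation}\label{goal}
\sum_k\Psi_0^\rho(F_n,X_k)^2\pto0.
\end{equation}

\emph{Step 3: Enlarging the step.} Let
\[W_k=w_k+E_\circ w_1,\qquad\sigma^2=E_\circ W_1^2,\qquad Q=\frac1{n-1}\sum_iW_i^2,\qquad t_k=\frac1{\sqrt n\,W_k}.\]
Both $\sigma^2$ and $Q\ge1$ are $O_p(1)$. Moreover, $|\delta_{X_k}-F_\circ|_w\le W_k$ and
\begin{equation}\label{dist}
|\delta_{X_k}-G_{k,j}|_w\le W_k+\frac1{n-1}\sum_{i\le j,\,i\ne k}W_i\le2QW_k.
\end{equation}
Fix $k$ and write $f_k(G)=\Psi^\rho_{t_k}(G,X_k)$. If $G\in\G_{\eta_n}$, then $\tilde G=(1-t_k)G+t_k\delta_{X_k}$ lies in $\G_{2\eta_n}$. The derivatives of $f_k$ are
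\begin{align*}
f'_{k,G}(u)&=\frac{1-t_k}{t_k}\big\{\rho'_{\tilde G}(u)-\rho'_G(u)\big\},\\
f''_{k,G}(u,u)&=\frac{1-t_k}{t_k}\big\{(1-t_k)\rho''_{\tilde G}(u,u)-\rho''_G(u,u)\big\}.
\end{align*}
By \eqref{rho}, together with the mean value theorem for the first line,
\begin{equation}\label{der}
|f'_{k,G}(u)|\le\omega_n|u|_w|\delta_{X_k}-G|_w,\qquad|f''_{k,G}(u,u)|\le2\omega_n|u|_w^2/t_k.
\end{equation}

\emph{Step 4: The martingale.} On $\Omega_n$, Taylor's formula along each step of the path $(G_{k,j})_j$ gives $f_k(F_n^{(k)})-f_k(F_\circ)=\mathcal M_k+\mathcal R_k$, where
\begin{gather*}
\mathcal M_k=\frac1{n-1}\sum_{j:j\ne k}\mathbf 1\{G_{k,j-1}\in\G_{\eta_n}\}\,f'_{k,G_{k,j-1}}(\delta_{X_j}-F_\circ),\\
|\mathcal R_k|\le\frac{\omega_nQ}{(n-1)t_k}\le\frac{2\omega_nQW_k}{\sqrt n}.
\end{gather*}
The variable $\mathcal M_k$ is defined on the whole sample space. Reveal $X_k$ first and then the other observations in order. The function $f_k$ and the point $G_{k,j-1}$ are known before $X_j$ is revealed. By \eqref{center}, the summands of $\mathcal M_k$ are therefore martingale differences under $E_\circ$. The middle expression in \eqref{dist}, taken at $j-1$, is independent of $W_j$ under $E_\circ$ and has second moment at most $4\sigma^2$. Thus \eqref{der} yields $E_\circ\mathcal M_k^2\le4\omega_n^2\sigma^4/(n-1)$. Summing over $k$ and applying the conditional Markov inequality, we get
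\begin{equation}\label{mart}
\sum_k\big\{f_k(F_n^{(k)})-f_k(F_\circ)\big\}^2\pto0.
\end{equation}

\emph{Step 5: Returning to the original step.} By Taylor's formula,
\[|\Psi^\rho_t(G,x)-\Psi_0^\rho(G,x)|\le\tfrac12t\,\omega_n|\delta_x-G|_w^2\]
whenever $G$ and $(1-t)G+t\delta_x$ lie in $\G_{2\eta_n}$. On $\Omega_n$, apply this with $x=X_k$ and with $(G,t)$ equal to $(F_\circ,t_k)$, $(F_n^{(k)},t_k)$ and $(F_n^{(k)},1/n)$. By \eqref{dist}, the first two errors are at most $2\omega_nQ^2W_k/\sqrt n$, and the third is at most $2\omega_nQ^2W_k^2/n$. Each has a sum of squares over $k$ of at most $4\omega_n^2Q^6=o_p(1)$. Together with \eqref{mart} and \eqref{jack} for $f=\rho$, this gives
\[\sum_k\big\{\Psi^\rho_0(F_n,X_k)-\Psi_0^\rho(F_\circ,X_k)\big\}^2\pto0.\]
In case I we have $\Psi^\rho_0(F_\circ,\cdot)=0$, and \eqref{goal} follows. In case II, $E_\circ\sum_k\Psi_0^\rho(F_\circ,X_k)^2$ is exactly the sum in \eqref{goal} for the original sample, which is $o_p(1)$ by case I. Hence \eqref{goal} holds in this case too.
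\end{proof}

\section{Proofs of the remaining results}\label{app:B}
We may assume that $C$ has $r$ orthonormal rows. Indeed, write $C=C_1C_0$ and $b=C_1b_0$, where $C_0$ has $r$ orthonormal rows and $C_1$ has full column rank. For invertible $\Gamma$ we have $C_1^\top(C_1\Gamma C_1^\top)^+C_1=\Gamma^{-1}$. So the statistics for $(C,b)$ and $(C_0,b_0)$ agree whenever $\hat M_n$ and the covariance estimator are invertible.

\begin{proof}[Proof of Theorem \ref{th:wald}]
Steps 1--3 apply to both cases of Appendix \ref{app:A}.

\emph{Step 1: The estimating function.} Put $e_k=\hat\theta_{n,k}-Y_k=\pi_k+R_{n,k}$. By Theorem \ref{th:exp} and \eqref{pi},
\begin{equation}\label{e}
\sum_ke_k^2=O_p(1),
\end{equation}
and likewise for the infinitesimal version. Let $\kappa(O_j,O_k)=a_j\ddot\phi(X_j,X_k)-h(X_k)$. This kernel is degenerate, because $E\ddot\phi(x,X)=0$ and hence $Eh(X)=0$. Its norm is at most $\{\|a_j\|w_j+E(\|a\|w(X))\}w_k$, so Lemma \ref{le:deg} applies. With $S_g=n^{-1/2}\sum_kg_k$ and $S_h=n^{-1/2}\sum_kh(X_k)$,
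\begin{equation}\label{score}
\sqrt n\,U_n(\beta_0)=S_g+S_h+n^{-3/2}\sum_{j,k}\kappa(O_j,O_k)+n^{-1/2}\sum_ka_kR_{n,k}.
\end{equation}
The last two terms are $o_p(1)$, by Lemma \ref{le:deg} and the Cauchy-Schwarz inequality. Since $Eg=0$ by Assumption \ref{as:cen}, $S_g$ and $S_h$ have bounded second moments.

\emph{Step 2: The roots.} Let $\mathcal B_n$ be any deterministic sequence of balls around $\beta_0$ with radii tending to zero. Suppose that $f(\beta,O)$ is continuous in $\beta$ and locally dominated in $L^p$. Dominated convergence and Markov's inequality give
\begin{equation}\label{loc}
\frac1n\sum_k\sup_{\beta\in\mathcal B_n}\|f(\beta,O_k)-f(\beta_0,O_k)\|^p\pto0.
\end{equation}
Apply this with $p=1$ to $f=\partial\{A(Y-\mu)\}$, whose expectation at $\beta_0$ is $M$. The contribution of the $e_k$ to $\partial U_n$ is at most
\[\Big(\frac1{n^2}\sum_k\sup_{\beta\in\mathcal B_n}\|\partial A(\beta,Z_k)\|^2\Big)^{1/2}\Big(\sum_ke_k^2\Big)^{1/2}=o_p(1),\]
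by \eqref{lln} and \eqref{e}. Hence $\sup_{\mathcal B_n}\|\partial U_n-M\|\pto0$.

With probability tending to one, $\beta\mapsto\beta-M^{-1}U_n(\beta)$ therefore has Lipschitz constant at most $1/2$ on the closed ball of radius $n^{-1/4}$. It moves the center by $O_p(n^{-1/2})$, so it maps the ball into itself and has a fixed point there. Conversely, any consistent sequence of roots lies in suitable balls $\mathcal B_n$ with probability tending to one. Integrating $\partial U_n$ from $\beta_0$ to $\hat\beta_n$ then gives
\begin{equation}\label{lin}
\sqrt n(\hat\beta_n-\beta_0)=-M^{-1}(S_g+S_h)+o_p(1).
\end{equation}

\emph{Step 3: The covariance estimators.} From \eqref{loc} for $A\,\partial\mu$ we get $\hat M_n\pto M$. Put $\hat g_k=\hat a_k(\hat\theta_{n,k}-\hat\mu_k)$, with either kind of pseudo-observation. Apply \eqref{loc} with $p=2$ to $A$ and $A(Y-\mu)$, and note that $n^{-1}\max_k\|\hat a_k\|^2\sum_ke_k^2\pto0$. This yields
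\begin{equation}\label{ag}
\frac1n\sum_k\|\hat a_k-a_k\|^2+\frac1n\sum_k\|\hat g_k-g_k\|^2\pto0.
\end{equation}
Next write $\phi''_{F_n}(\delta_{X_j}-F_n,\delta_{X_k}-F_n)=\ddot\phi(X_j,X_k)+d_{jk}$. By bilinearity and \eqref{rho},
\[|d_{jk}|\le|\pi_j|+|\pi_k|+|\bar\pi|+\hat\omega_n(w_j+\bar w)(w_k+\bar w).\]
Thus $n^{-2}\sum_{j,k}d_{jk}^2\le O_p(1)(n^{-1}+\hat\omega_n^2)$. In the decomposition
\begin{equation}\label{hdec}
\hat h(X_k)-h(X_k)=\frac1n\sum_j\hat a_jd_{jk}+\frac1n\sum_j(\hat a_j-a_j)\ddot\phi(X_j,X_k)+\frac1n\sum_j\kappa(O_j,O_k),
\end{equation}
the mean square over $k$ of each term is $o_p(1)$. For the first two terms this follows from the Cauchy-Schwarz inequality and \eqref{ag}, and for the third from Lemma \ref{le:deg}.

We turn to $\check h$. The weights of $F_n+v_l/n$ are $n^{-1}\{1+(\hat a_{jl}-n^{-1}\sum_i\hat a_{il})/n\}$. They sum to one and are all positive with probability tending to one. Also, $|v_l|_w\le n^{-1}\sum_j\|\hat a_j\|(w_j+\bar w)=O_p(1)$. Two applications of the mean value theorem give
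\[\check h_l(X_k)=(1-1/n)\,\phi''_G(v_l,\ \delta_{X_k}-F_n-sv_l/n)\]
for some $s\in[0,1]$ and some convex combination $G$ with
\[\|G-F\|_D\le\|F_n-F\|_D+\big(|v_l|_w+\max_jw_j\big)/n.\]
The right-hand side is $o_p(1)$ and does not depend on $k$. By \eqref{rho}, $\max_k\|\check h(X_k)-\hat h(X_k)\|/w_k\pto0$.

By the Cauchy-Schwarz inequality, $\hat\Sigma_n^{\HW}$ therefore differs by $o_p(1)$ from $n^{-1}\sum_kg_k^{\otimes2}$. Likewise, $\hat\Sigma_n^{\PV}$ and $\hat\Sigma_n^{\FD}$ differ by $o_p(1)$ from $n^{-1}\sum_k(g_k+h(X_k))^{\otimes2}$. Now \eqref{lln} proves (b).

\emph{Step 4: Conclusion.} In case I, \eqref{lin} and the central limit theorem give (a). The matrix $\Gamma=CM^{-1}\Sigma(M^{-1})^\top C^\top$ is positive definite, so Slutsky's lemma gives (c) under $H_0$. Under $H_1$, both statistics divided by $n$ converge in probability to $(C\beta_0-b)^\top\Gamma^{-1}(C\beta_0-b)>0$.
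\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hd}]
Put $\epsilon_n=\{q\log(2q)/n\}^{1/2}$, so that $\sqrt q\,\epsilon_n\to0$. Order symbols for vectors and matrices refer to their norms, and all implicit constants are independent of $n$.

\emph{Step 1: The design.} We use the matrix Bernstein inequality \citep[Theorem 1.4]{tropp2012}. For independent centered symmetric $d\times d$ matrices with $\|\Xi_k\|\le\ell$ and $\|\sum_kE\Xi_k^2\|\le v$, it gives
\[P\Big(\Big\|\sum_k\Xi_k\Big\|\ge t\Big)\le2d\exp\{-t^2/(2v+2\ell t/3)\}.\]
Let $(c_k,\zeta_k)\in\R\times\R^d$ be i.i.d.\ with $|c_k|=O(1)$ and $\|\zeta_k\|^2=O(d)$ almost surely, and with $\|E\zeta_k^{\otimes2}\|=O(1)$. If $d\log(2d)=o(n)$, the inequality implies
\begin{equation}\label{bern}
\frac1n\sum_kc_k\zeta_k^{\otimes2}-E(c_1\zeta_1^{\otimes2})=O_p\big(\{d\log(2d)/n\}^{1/2}\big).
\end{equation}
Take $d=q^2$, $c_k=1$ and $\zeta_k=J^{-1/2}\operatorname{vec}(Z_k^{\otimes2})$, where $J=I+E[\{\operatorname{vec}(Z^{\otimes2})\}^{\otimes2}]$. For a unit vector $u$, the quadratic form of $J$ at $\operatorname{vec}(u^{\otimes2})$ is at most $1+K$. Hence
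\begin{equation}\label{four}
\sup_{\|u\|=1}\frac1n\sum_k(u^\top Z_k)^4=O_p(1).
\end{equation}
By the Cauchy-Schwarz inequality, simultaneously for all real $c_1,\dots,c_n$,
\begin{equation}\label{cs}
\Big\|\frac1n\sum_kc_kZ_k\Big\|+\Big\|\frac1n\sum_kc_kZ_k^{\otimes2}\Big\|\le O_p(1)\Big(\frac1n\sum_kc_k^2\Big)^{1/2}.
\end{equation}
Similarly, $\|E(af(X))\|\le O(1)\{Ef(X)^2\}^{1/2}$ for all $f$, so $\sup_x\|h(x)\|=O(1)$. Since $Y$ and $\mu(\beta_0^\top Z)=E(Y|Z)$ are bounded, $g$ is a bounded multiple of $Z$.

\emph{Step 2: Linearization.} In \eqref{score}, the term with $\kappa$ is $O_p(\sqrt{q/n})$ by Lemma \ref{le:deg}. The last term is $o_p(1)$ by \eqref{cs} and Theorem \ref{th:exp}. Thus $U_n(\beta_0)=O_p(\sqrt{q/n})=o_p(n^{-1/4})$. Furthermore,
\[\partial U_n(\beta)=\frac1n\sum_k\big\{\lambda'(\beta^\top Z_k)(Y_k+e_k)-(\lambda\mu)'(\beta^\top Z_k)\big\}Z_k^{\otimes2}.\]
Setting $\beta=\beta_0$ and $e_k=0$ changes the $k$th coefficient by $O(|(\beta-\beta_0)^\top Z_k|+|e_k|)$. It leaves an i.i.d.\ average with expectation $M$. By \eqref{e} and \eqref{bern}--\eqref{cs}, uniformly in $\beta$,
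\[\|\partial U_n(\beta)-M\|\le O_p(1)(\epsilon_n+\|\beta-\beta_0\|).\]
The contraction argument of the previous proof provides consistent roots. For any such roots, integration of $\partial U_n$ first gives $\hat\beta_n-\beta_0=O_p(\sqrt{q/n})$. It then gives \eqref{lin}, with an additional error $O_p(\sqrt q\,\epsilon_n)=o_p(1)$. The argument used for $\partial U_n$, with coefficients $-(\lambda\mu')(\hat\beta_n^\top Z_k)$, also shows $\hat M_n-M=O_p(\epsilon_n)$.

\emph{Step 3: Covariances.} We have $\hat g_k-g_k=c_kZ_k$ with $c_k=O(|(\hat\beta_n-\beta_0)^\top Z_k|+|e_k|)$. By \eqref{four}, \eqref{e} and $\|Z_k\|^2\le Kq$,
\[\sup_{\|u\|=1}\frac1n\sum_k\{u^\top(\hat g_k-g_k)\}^2=O_p(q/n).\]
Applying \eqref{cs} to the first two terms of \eqref{hdec} and Lemma \ref{le:deg} to the third, we get
\[\frac1n\sum_k\|\hat h(X_k)-h(X_k)\|^2\le O_p(1)(q/n+\hat\omega_n^2).\]
Combining these bounds with \eqref{bern} for $\zeta_k=g_k$ and $\zeta_k=g_k+h(X_k)$ yields
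\[\|\hat\Sigma_n^{\HW}-\tilde\Sigma\|=O_p(\epsilon_n),\qquad\|\hat\Sigma_n^{\PV}-\Sigma\|\le O_p(1)(\epsilon_n+\hat\omega_n).\]
Let $\Sigma_0=\Sigma$ in (a) and $\Sigma_0=\tilde\Sigma$ in (b). The eigenvalues of $\Gamma=CM^{-1}\Sigma_0(M^{-1})^\top C^\top$ are bounded away from $0$ and $\infty$, and $\Gamma$ is estimated with error $o_p(r^{-1/2})$. With $B=-\Gamma^{-1/2}CM^{-1}$ and $\nu=\sqrt n\,\Gamma^{-1/2}(C\beta_0-b)$, it follows that
\begin{equation}\label{T}
T_n=\{1+o_p(r^{-1/2})\}\,\|B(S_g+S_h)+\nu+o_p(1)\|^2.
\end{equation}
The $r$-vector $B(S_g+S_h)$ is centered, and its covariance matrix has bounded norm. Under $H_0$, therefore, $T_n=\|B(S_g+S_h)\|^2+o_p(\sqrt r)$.

\emph{Step 4: In (b), $S_h$ can be dropped.} Here $\operatorname{Cov}(Bg)=I_r$ and $\|BS_h\|^2=O_p(1)=o_p(\sqrt r)$. Consider
\[(BS_g)^\top BS_h=\frac1n\sum_{j,k}(Bg_j)^\top Bh(X_k).\]
Its off-diagonal part has second moment at most $2E\|Bh(X)\|^2=O(1)$. Its diagonal part is $E\{(Bg)^\top Bh(X)\}+O_p(\sqrt{r/n})$.

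Given $\epsilon>0$, write $\ddot\phi(x,y)=\sum_{i\le p}f_i(x)\tilde f_i(y)+\psi(x,y)$, with square integrable $f_i,\tilde f_i$ and $E\psi(X_1,X_2)^2\le\epsilon^2$. This decomposition does not depend on $n$. It gives
\[h(y)=\sum_{i\le p}u_i\tilde f_i(y)+E(a\psi(X,y)),\qquad u_i=E(af_i(X))=O(1).\]
The $i$th term contributes at most $\|Bu_i\|\{E\tilde f_i(X)^2\}^{1/2}=O(1)$ to $|E\{(Bg)^\top Bh(X)\}|$. The last term of $h$ has $L^2$-norm $O(\epsilon)$ and contributes $O(\epsilon\sqrt r)$, with a constant that does not depend on $\epsilon$. Since $r\to\infty$ and $\epsilon$ is arbitrary, the expectation is $o(\sqrt r)$. Hence
\[\|B(S_g+S_h)\|^2=\|BS_g\|^2+o_p(\sqrt r).\]

\emph{Step 5: Limit law and power.} Put $\zeta_k=B(g_k+h(X_k))$ in (a) and $\zeta_k=Bg_k$ in (b). These vectors are i.i.d.\ and centered, with covariance $I_r$ and $E(u^\top\zeta_1)^4=O(\|u\|^4)$. In particular, $E\|\zeta_1\|^4=O(r^2)$. Under $H_0$ we have shown that $T_n=\|n^{-1/2}\sum_k\zeta_k\|^2+o_p(\sqrt r)$. By passing to subsequences, we may assume that $r$ is constant or tends to infinity. For constant $r$, Lyapunov's theorem applies.

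For $r\to\infty$, we have $n^{-1}\sum_k\|\zeta_k\|^2=r+O_p(r/\sqrt n)=r+o_p(\sqrt r)$. For the off-diagonal part we use Theorem 1 of \citet{hall1984}. It concerns symmetric degenerate kernels $H_n$, with $\tilde H_n(x,y)=E\{H_n(\zeta_1,x)H_n(\zeta_1,y)\}$. It states that $\sum_{j<k}H_n(\zeta_j,\zeta_k)$ is asymptotically normal with mean zero and variance $n^2EH_n^2/2$, provided that
\[E\tilde H_n^2+n^{-1}EH_n^4=o\big((EH_n^2)^2\big),\]
where all kernels are evaluated at $(\zeta_1,\zeta_2)$. For $H_n(x,y)=x^\top y$ we have $\tilde H_n=H_n$, $EH_n^2=r$ and $EH_n^4=O(r^2)$. Thus $(T_n-r)/\sqrt{2r}\dto N(0,1)$. The same holds for $\chi_r^2$, and P\'olya's theorem gives uniformity in $t$.

Finally, $\|\nu\|^2\asymp n\Delta_n^2$ and $\nu^\top B(S_g+S_h)=O_p(\|\nu\|)$. If $\|\nu\|^2/\sqrt r\to\infty$, then \eqref{T} gives $T_n=r+\|\nu\|^2(1+o_p(1))$, whereas the critical value is $r+O(\sqrt r)$.
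\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boot}]
Unstarred symbols now refer to the original sample, and $m_k=\#\{j:I_j=k\}$. Steps 1--3 of the proof of Theorem \ref{th:wald}, in case II, provide $\hat\beta_n^*$. They also show that $\hat M_n^*$ and $\hat\Sigma_n^{\bullet*}$ have the same limits as $\hat M_n$ and $\hat\Sigma_n^\bullet$. Subtracting \eqref{lin} in case I from \eqref{lin} in case II gives
\[\sqrt n(\hat\beta_n^*-\hat\beta_n)=-M^{-1}\frac1{\sqrt n}\sum_k(m_k-1)(g_k+h(X_k))+o_p(1).\]
For i.i.d.\ square integrable vectors $\zeta_k$, the conditional law of $n^{-1/2}\sum_k(m_k-1)\zeta_k$ converges almost surely to $N(0,\operatorname{Cov}(\zeta_1))$ \citep{bickel1981}. By Markov's inequality, an $o_p(1)$ term is also negligible conditionally, in probability. This proves (a).

Consequently, the conditional law of $T_n^{\bullet*}$ converges in probability to the null limit of $T_n^\bullet$. This limit is the law of a positive definite quadratic form in a nondegenerate normal $r$-vector. Its distribution function is continuous and strictly increasing on $[0,\infty)$, so the conditional quantiles converge as well. Since $T_n^\bullet\pto\infty$ under $H_1$, (b) follows.

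In the naive bootstrap, the responses are $Y_{I_k}+e_{I_k}$. The sum $\sum_ke_{I_k}^2$ has conditional mean $\sum_ke_k^2$, so \eqref{e} continues to hold. The vector $n^{-1/2}\sum_k(m_k-1)a_ke_k$ has conditional second moment at most $n^{-1}\max_k\|a_k\|^2\sum_ke_k^2=o_p(1)$. Therefore
\[\sqrt n\{U_n^B(\beta_0)-U_n(\beta_0)\}=\frac1{\sqrt n}\sum_k(m_k-1)g_k+o_p(1).\]
The arguments for $\partial U_n$, $\hat M_n$ and $\hat\Sigma_n^{\HW}$ in the proof of Theorem \ref{th:wald} use only \eqref{lln}, \eqref{e} and \eqref{loc}. They apply without change, and (c) follows in the same way as (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rec}]
Let $F(t)=E\delta_X(t)$. The components of $\delta_X$ are monotone and integrable, so the Glivenko-Cantelli argument gives $\|F_n-F\|_\infty\to0$ almost surely. Let $\|\cdot\|_{BV}$ be the sum of the supremum norm and the total variation, and put $\eta_0=F_3(\tau-)/3>0$. The elements of $\G_{\eta_0}$ have monotone, uniformly bounded components, so their $BV$-norms are at most some constant $K_0$. Consider the $BV$-open set $\mathcal U$ of complex-valued right-continuous $G$ with
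\[\|G-F\|_\infty<2\eta_0,\qquad\|G\|_{BV}<K_0+\eta_0.\]

On $\mathcal U$ we have $|G_3(t-)|\ge\eta_0$. The maps $G\mapsto\Lambda_i=\int_{(0,\cdot]}dG_i(s)/G_3(s-)$, $i=1,2$, are therefore bounded and holomorphic in the $BV$-norm. By the Peano series, so is $G\mapsto S=\prod_{(0,\cdot]}(1-d\Lambda_2)$. Hence $\phi=\int S(t-)\,d\Lambda_1(t)$ is holomorphic on $\mathcal U$.

Next, an integral $\int f_1\,df_2$ is bounded by $\|f_1\|_\infty\|f_2\|_{BV}$. It is also bounded by a constant times $\|f_1\|_{BV}\|f_2\|_\infty$, because nonnegative monotone functions are mixtures of indicators of intervals. For two elements $G,\bar G$ of $\mathcal U$, Duhamel's equation \citep{gill1990} reads
\[S(t)-\bar S(t)=-\int_{(0,t]}S(s-)\prod_{(s,t]}(1-d\bar\Lambda_2)\ d(\Lambda_2-\bar\Lambda_2)(s).\]
Applying the two bounds successively to $\Lambda_i$, $S$ and $\phi$, we obtain a constant $K_1$ with
\begin{equation}\label{lip}
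|\phi(G)-\phi(\bar G)|\le K_1\|G-\bar G\|_\infty,\qquad G,\bar G\in\mathcal U.
\end{equation}
Let $G\in\G_{\eta_0}$ and $\|u\|_{BV}=\|v\|_{BV}=1$. Cauchy's inequality for
\[(z_1,z_2)\mapsto\phi(G+z_1u+z_2v)-\phi(F+z_1u+z_2v),\qquad|z_1|,|z_2|<\eta_0/2,\]
gives $|(\phi''_G-\phi''_F)(u,v)|\le4K_1\eta_0^{-2}\|G-F\|_\infty$. Since $\|\xi_X\|_{BV}$ is at most a constant times $1+N(\tau\wedge T^c)$, all bounds in Assumption \ref{as:fun} hold with the stated $w$ and $\omega$. Also, \eqref{lip} implies $|\phi'_G(u)|\le K_1\|u\|_\infty$. Thus $\phi'_G(F_n-F)\to0$, and the law of large numbers gives $E\phi'_G(\xi_X)=0$.

Assumption \ref{as:cen} is known for competing risks and recurrent events \citep{graw2009,overgaard2019}; we include an argument for general $N$. Let $F^c=E(\delta_X|N,T,Z)$. The last argument, applied to the conditional law, gives $E(\dot\phi(X)|N,T,Z)=\phi'_F(F^c-F)$. For $G=(1-s)F+sF^c$ with small $s\ge0$, each of $dG_1(t)$, $dG_2(t)$ and $G_3(t-)$ contains the factor $P(T^c\ge t)$, which cancels in $\phi(G)$. The product integral over $(0,t)$ then equals $(1-s)P(T\ge t)+s\mathbf 1\{T\ge t\}$, which cancels the remaining denominator. So $\phi(G)=(1-s)E(V)+sV$. Differentiating at $s=0$ yields $E(Y|N,T,Z)=V$.
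\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
Let $Z\sim N(1,\gamma^2)$ and $\zeta\sim N(0,1)$ be independent, and put $V=X=Z+\zeta$. Take $A=Z$, $\mu=\beta Z$, $C=b=\beta_0=1$, $\delta_x=x$ and $F=1$. Let $\psi$ be a continuous $1$-periodic function with mean zero that equals $-1$ on $[0,1-\epsilon/2]$. Define $\phi$ by $\phi(1)=1$ and
\[\phi'(1+s)=1+\gamma^{-2}\int_0^s\psi(1/t)\,dt.\]
Since $\psi$ has a bounded primitive, the substitution $u=1/t$ and integration by parts show that the integral is $O(s^2)$. Hence $\phi''(1)=0$, while $\phi''(1+s)=\gamma^{-2}\psi(1/s)$ for $s\ne0$. We have $Y=X$, $\ddot\phi=0$ and $\Sigma=-M=1+\gamma^2$. All assumptions except $\omega(\eta)\to0$ hold with $w(x)=2+|x|$.

Since $F_n-1=O_p(n^{-1/2})$, we get $\sum_k(\hat\theta^{\mathrm{IJ}}_{n,k}-X_k)^2=O_p(1/n)$. As $\phi''$ is bounded, the argument for \eqref{jack} gives $\sum_k(\hat\theta_{n,k}-X_k)^2=o_p(1)$. Therefore $\hat\beta_n\pto1$ and
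\[T_n^{\PV}\,\hat\Sigma_n^{\PV}=\Big\{\frac1{\sqrt n}\sum_kZ_k(\hat\theta_{n,k}-Z_k)\Big\}^2\dto(1+\gamma^2)\chi_1^2.\]
The variable $1/(F_n-1)$ is $\sqrt n$ times a variable with a fixed density. By the Riemann-Lebesgue lemma, it is asymptotically uniform modulo one. So the probability of the event $\{\phi''(F_n)=-\gamma^{-2}\}$ has limit inferior at least $1-\epsilon/2$. On this event,
\[\hat h(x)=-\gamma^{-2}(x-F_n)\,\frac1n\sum_jZ_j(X_j-F_n)=-(x-F_n)(1+o_p(1)),\]
and consequently
\[\hat\Sigma_n^{\PV}=E(Z\zeta-X+1)^2+o_p(1)=E\{(Z-1)^2(\zeta-1)^2\}+o_p(1)=2\gamma^2+o_p(1).\]
Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi_1^2$. The limit inferior of the rejection probability is at least
\[P\big(\chi_1^2>2\gamma^2c_\alpha/(1+\gamma^2)\big)-\epsilon/2,\]
which exceeds $1-\epsilon$ for sufficiently small $\gamma>0$.
\end{proof}

\end{document}
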